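\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\median}{median}

\begin{document}

\title{On the Incentive to Deviate in Star Network Auctions:\\
A Short Proof of the Abhishek--Hajek Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic payment rule charges the winners of a combinatorial auction
the core prices closest to the Vickrey prices. Abhishek and Hajek proved
that, for the winning buyer at the center of a star network of
single-parameter buyers, the price is a piecewise linear function of her bid
with slope at most one. We give a short proof of this theorem under the same
hypotheses. The proof compares the optimality conditions at two bids. If the
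price outran the bid, every Lagrange multiplier that rose would have started
at more than half the sum of all the multipliers. So only one could rise,
and one is not enough. We also give a short derivation of the same bound,
for the same buyer, when prices are chosen from the minimum revenue core.
\end{abstract}

\section{Introduction} \label{sec:intro}
A seller of complementary items faces a conflict between incentives and
revenue. Vickrey prices make truthful bidding optimal, but they can add up
to less than a losing buyer offered for the same items
\cite{AusubelMilgrom06}. \textit{Core-selecting auctions} exclude such
outcomes \cite{DayMilgrom08}, and in general they must give up truthfulness
to do so \cite{GoereeLien16}. The \textit{quadratic payment rule} picks the
point of the core nearest to the Vickrey prices. A variant used in spectrum
auctions picks the nearest point of the \textit{minimum revenue core} (MRC)
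\cite{DayCramton12}.

Following Erdil and Klemperer \cite{ErdilKlemperer10}, Abhishek and Hajek
\cite{AH12} measure the loss of truthfulness by the \textit{marginal
incentive to deviate} (MID), the rate at which a winner's price grows with
her own bid. They conjecture that under the quadratic rule it never exceeds
one. Their main theorem confirms this for the central buyer of a star
network, and we know of no proof of it other than theirs. Later work
computes the rate in the two-item, three-buyer local-local-global model
\cite{BosshardSeuken21}, shows that in larger markets it can be negative for
the MRC variant \cite{BosshardWangSeuken}, and gives conditions under which
it cannot \cite{Fritsch22}.

The proof in \cite{AH12} has four stages. It relaxes the central buyer's
individual rationality constraint. It shows, using a fixed point equation,
that the Lagrange multipliers of the relaxed problem are unique, and then
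that they are piecewise linear. It differentiates the optimality conditions
to get a formula for the slope outside a finite exceptional set. Finally, it
bounds this formula by a chain of inequalities between ratios of sums. The
present paper replaces these stages by one comparison between two bids,
which works for any choice of multipliers in the original problem. It
contains the following:
\begin{enumerate}
\item
A short proof of \cite[Proposition III.1]{AH12}: under the quadratic rule,
the price of the central buyer of a star network is piecewise linear in her
winning bid, with slope at most one. The proof also shows that once her
price is below her bid, it grows strictly more slowly than the bid.
\item
A short deduction of \cite[Proposition III.5]{AH12}: her price under the MRC
variant is also piecewise linear with slope at most one.
\end{enumerate}

Several ingredients are borrowed. The model and most of the notation come
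from \cite{AH12}. The description of quadratic prices by multipliers is due
to Day and Cramton \cite{DayCramton12} and is the starting point of
\cite{AH12} too. Our argument for piecewise linearity is the standard one in
parametric quadratic programming (cf.\ \cite{Robinson81}). Inequality
\eqref{eq:two} below is the two-buyer case of a counting bound in the proof
of \cite[Lemma III.4]{AH12}. The new step is to see that this case suffices,
because it gives one multiplier a strict majority of the total. No result of
\cite{AH12} is assumed.

Section \ref{sec:model} fixes the definitions, Section \ref{sec:star}
contains the proofs, and Section \ref{sec:conclusions} notes where the star
structure is used.

\section{Model and Preliminaries} \label{sec:model}
Each of finitely many buyers $i$ bids $b_i\geq 0$ for one bundle of items.
A set $T$ of buyers is a \emph{feasible coalition} if their bundles are
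pairwise disjoint. Write $b(T)=\sum_{i\in T}b_i$. The winners form a
feasible coalition $W$ with the largest total bid. The \emph{Vickrey price}
$v_i$ of a winner $i$ is defined by
\[
b_i-v_i=b(W)-\max\{b(T): T \text{ feasible},\ i\notin T\}.
\]
The \emph{core} consists of the price vectors $\mb{p}=(p_i:i\in W)$ that
satisfy the individual rationality constraints $p_i\leq b_i$ and
\[
\sum_{i\in W\setminus T}p_i\geq b(T\setminus W)
\quad\text{for all feasible } T.
\]
The MRC is the set of core vectors with the least revenue $\sum_i p_i$. The
quadratic rule and its MRC variant select the Euclidean projection of
$\mb{v}=(v_i:i\in W)$ onto the core and onto the MRC, respectively. Both
sets are nonempty polytopes, so both projections exist and are unique.

We write $a^+=\max\{a,0\}$. \emph{Piecewise linear} means continuous with
finitely many affine pieces. Two textbook facts are used. The first is that
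a coordinate projection of a polyhedron is a polyhedron. The second is the
Karush--Kuhn--Tucker (KKT) theorem for linear constraints
\cite[Section 3.4]{Bertsekas99}, in the following form. Let $f$ be a convex
quadratic function, let $g_1,\ldots,g_J$ be affine, and let $B$ be a product
of closed intervals. A point $z$ minimizes $f$ over
$B\cap\{g_1\leq0,\ldots,g_J\leq0\}$ if and only if there are
$\lambda_1,\ldots,\lambda_J\geq0$ such that $z$ minimizes
$f+\sum_j\lambda_jg_j$ over $B$ and, for each $j$, $g_j(z)\leq0$ with
equality if $\lambda_j>0$.

\section{Star Network Setting} \label{sec:star}
We treat projection onto the core first, and then reduce projection onto the
MRC to it.

\subsection{Quadratic payment rule and the MID} \label{sec:qpr}
The star network of \cite{AH12} has a central item $0$ and items $(j,k)$ for
$1\leq j\leq J$ and $1\leq k\leq n_j$. Every item receives two single-item
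bids. For each $j$, a package buyer bids $C_j$ for
$\{0,(j,1),\ldots,(j,n_j)\}$. The set $W$ consists of one single-item buyer
per item, and each winner is named after her item. We call the winners
$(j,1),\ldots,(j,n_j)$ \emph{group} $j$.

The winning bids are $b_0$ and $b_{j,k}$, and the losing single-item bids
are $\underline{b}_0$ and $\underline{b}_{j,k}$. All bids except $b_0$ are
fixed, and they determine the constants
\begin{align*}
\Delta_{j,k}&=b_{j,k}-\underline{b}_{j,k}\geq0,\\
v_0&=\max\Big\{\underline{b}_0,\
      \max_j\Big(C_j-\sum_k b_{j,k}\Big)\Big\},\\
\eta_j&=v_0+\sum_k b_{j,k}-C_j\geq0.
\end{align*}
Put $b_0=v_0+\theta$. All packages contain item $0$, so a feasible coalition
has at most one package buyer. The best one that includes package buyer $j$
has total bid $b(W)-(\eta_j+\theta)$. It follows that $W$ has the largest
total bid exactly when $\theta\geq0$. For such $\theta$, let $p_{0,\theta}$
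be the price that the quadratic rule charges buyer zero.

\begin{prop} \label{prop:core}
In the star network setting, $p_{0,\theta}$ is piecewise linear on
$\theta\geq0$, and
\[
p_{0,\theta+h}-p_{0,\theta}\leq h
\quad\text{for all } \theta\geq0,\ h>0.
\]
The inequality is strict if $p_{0,\theta}<v_0+\theta$.
\end{prop}

The proof consists of two lemmas. To state them, we first write out the
Vickrey prices and the core.

The best coalition that omits a given winner reassigns her item either to
the losing single-item buyer or to a package buyer who wants it. Hence buyer
zero has Vickrey price $v_0$, and buyer $(j,k)$ has Vickrey price
$b_{j,k}-d_{j,k}$, where
\begin{equation} \label{eq:d}
d_{j,k}=\min\{\eta_j+\theta,\ \Delta_{j,k}\}.
\end{equation}

The coalition constraints require each losing bid to be at most the total
price of the items in its bundle. These inequalities imply the other
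coalition constraints, since they make prices nonnegative and the bundles in
a feasible coalition are disjoint. Describe a price vector by the surcharge
$\sigma=p_0-v_0$ and the discounts $x_{j,k}=b_{j,k}-p_{j,k}$. The core is
then given by
\begin{gather}
0\leq\sigma\leq\theta,\qquad 0\leq x_{j,k}\leq\Delta_{j,k},
\label{eq:box}\\
\sum_k x_{j,k}\leq\eta_j+\sigma\qquad(1\leq j\leq J).
\label{eq:group}
\end{gather}
Here $\sigma\geq0$ stands in for $p_0\geq\underline{b}_0$, because the other
constraints already force $p_0\geq C_j-\sum_k b_{j,k}$ for every $j$. The
quadratic rule minimizes
\[
f(\sigma,\mb{x})=\frac12\sigma^2+\frac12\sum_{j,k}(x_{j,k}-d_{j,k})^2
\]
subject to \eqref{eq:box} and \eqref{eq:group}. Denote the optimal surcharge
by $\sigma_\theta$, so that $p_{0,\theta}=v_0+\sigma_\theta$.

\begin{lemma} \label{lem:kkt}
(a) For $\theta\geq0$, a pair $(\sigma,\mb{x})$ is optimal if and only if
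there are $\lambda_1,\ldots,\lambda_J\geq0$ such that, for all $j$ and $k$,
\begin{gather}
\sigma=\min\{\theta,\ \lambda_1+\cdots+\lambda_J\}, \label{eq:sigma}\\
x_{j,k}=(d_{j,k}-\lambda_j)^+, \label{eq:x}\\
\sum_k x_{j,k}\leq\eta_j+\sigma,\ \text{ with equality if }\lambda_j>0.
\label{eq:slack}
\end{gather}
(b) The function $\theta\mapsto\sigma_\theta$ is piecewise linear.
\end{lemma}

\begin{proof}
(a) Apply the KKT theorem with the box \eqref{eq:box} as $B$ and with
multipliers $\lambda_j$ for \eqref{eq:group}. Up to a term free of
$(\sigma,\mb{x})$, the Lagrangian is
\[
\frac12\Big(\sigma-\sum_j\lambda_j\Big)^2
+\frac12\sum_{j,k}\big(x_{j,k}-(d_{j,k}-\lambda_j)\big)^2.
\]
Since $\sum_j\lambda_j\geq0$ and $d_{j,k}-\lambda_j\leq\Delta_{j,k}$, its
minimizer over the box is given by \eqref{eq:sigma} and \eqref{eq:x}.

(b) Each condition in \eqref{eq:d} and \eqref{eq:sigma}--\eqref{eq:slack} is
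a choice between two systems of linear equations and weak linear
inequalities. So the solutions
$(\theta,\sigma,\mb{x},\mb{d},\boldsymbol{\lambda})$ with $\theta\geq0$ and
$\boldsymbol{\lambda}\geq0$ form a finite union of polyhedra. The same is
true of their projection onto the $(\theta,\sigma)$ plane, which by (a) is
the graph of $\sigma_\theta$. A nonempty polyhedron inside this graph has no
interior, so it is a point, a closed segment, or a closed half-line. A
function whose graph is a finite union of such sets is piecewise linear.
\end{proof}

\begin{lemma} \label{lem:compare}
If $\sigma_\theta<\theta$ and $h>0$, then
$\sigma_{\theta+h}-\sigma_\theta<h$.
\end{lemma}

\begin{proof}
Take the optimal solutions at $\theta$ and at $\theta+h$, with any
multipliers as in Lemma \ref{lem:kkt}(a), and mark quantities at $\theta+h$
by primes. Let $\epsilon_j=\lambda_j'-\lambda_j$, and suppose that
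$\sigma'-\sigma\geq h$. As $\sigma<\theta$, equation \eqref{eq:sigma} gives
$\sigma=\sum_j\lambda_j$. It also gives $\sigma'\leq\sum_j\lambda'_j$, so
\begin{equation} \label{eq:total}
\sum_j\epsilon_j\geq h.
\end{equation}

Consider any $j$ with $\epsilon_j>0$. Then $\lambda'_j>0$, so
\eqref{eq:slack} is an equality at $\theta+h$, and
\[
\sum_k(x'_{j,k}-x_{j,k})\geq\sigma'-\sigma\geq h.
\]
By \eqref{eq:x} and $d'_{j,k}-d_{j,k}\leq h$, each term satisfies
\[
x'_{j,k}-x_{j,k}\leq(d'_{j,k}-d_{j,k}-\epsilon_j)^+<h.
\]
So at least two terms are positive. For each of these two indices $k$,
\begin{equation} \label{eq:small}
0<\epsilon_j<d'_{j,k}-d_{j,k}\leq h.
\end{equation}
In particular $d_{j,k}<d'_{j,k}\leq\Delta_{j,k}$, so
$d_{j,k}=\eta_j+\theta$. Keeping only these two buyers in \eqref{eq:slack}
at $\theta$, we get
\begin{equation} \label{eq:two}
2(\eta_j+\theta-\lambda_j)\leq\eta_j+\sigma.
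\end{equation}
Since $\eta_j\geq0$ and $\theta>\sigma$, this gives $\lambda_j>\sigma/2$.

The $\lambda_j$ are nonnegative and sum to $\sigma$, so at most one of them
exceeds $\sigma/2$. Thus at most one $\epsilon_j$ is positive, and by
\eqref{eq:small} it is less than $h$. This contradicts \eqref{eq:total}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
Lemma \ref{lem:kkt}(b) gives piecewise linearity. If $\sigma_\theta<\theta$,
Lemma \ref{lem:compare} gives the strict inequality. Otherwise
$\sigma_\theta=\theta$, and \eqref{eq:box} gives
$\sigma_{\theta+h}\leq\theta+h=\sigma_\theta+h$.
\end{proof}

Slope one does occur. Take two groups of two buyers, with $b_{j,k}=1$,
$C_1=C_2=2$, and all losing single-item bids zero. For $0\leq\theta\leq1$,
conditions \eqref{eq:sigma}--\eqref{eq:slack} hold with $\sigma=\theta$ and
$\lambda_j=x_{j,k}=\theta/2$. Each multiplier is then exactly half of the
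total.

\subsection{Minimum revenue core and the MID} \label{sec:mrc}
Let $p^{MRC}_{0,\theta}=v_0+\sigma^{MRC}_\theta$ be the price of buyer zero
when the Vickrey vector is projected onto the MRC.

\begin{prop} \label{prop:mrc}
In the star network setting, $p^{MRC}_{0,\theta}$ is piecewise linear on
$\theta\geq0$ with slope at most one.
\end{prop}

As in \cite[Lemma III.6]{AH12}, we express one price through the other. Put
$r_j=(\sum_k\Delta_{j,k}-\eta_j)^+$, and let $r_{[1]}\geq r_{[2]}$ be the
two largest entries of the list $r_1,\ldots,r_J,0$. These numbers do not
depend on $\theta$.

\begin{lemma} \label{lem:mrc}
For every $\theta\geq0$,
\[
\sigma^{MRC}_\theta=\median\big(\min\{\theta,r_{[2]}\},\
\sigma_\theta,\ \min\{\theta,r_{[1]}\}\big).
\]
\end{lemma}

\begin{proof}
Fix $\theta$. For $t\in[0,\theta]$, let $K_t$ be the slice of the core on
which $\sigma=t$. It is nonempty, since $\mb{x}=0$ is allowed. Let $z_t$
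minimize $f$ over $K_t$. The function $F(t)=f(z_t)$ is strictly convex,
because $f$ is strictly convex and the core is convex. Its minimizer is
$\sigma_\theta$.

At $z_t$, the total discount of each group $j$ takes its largest possible
value, $\min\{\eta_j+t,\sum_k\Delta_{j,k}\}$. Otherwise \eqref{eq:group}
would be slack and some $x_{j,k}$ would be below $\Delta_{j,k}$. This
$x_{j,k}$ would also be below $\eta_j+t\leq\eta_j+\theta$, hence below
$d_{j,k}$, and raising it slightly would reduce $f$ within $K_t$. So $z_t$
has the least revenue in $K_t$, namely
\[
v_0+\sum_{j,k}\underline{b}_{j,k}+t+\sum_j(r_j-t)^+.
\]
For $t\geq0$, this expression strictly decreases up to $r_{[2]}$, is
constant on $[r_{[2]},r_{[1]}]$, and strictly increases afterwards. Its
minimizers in $[0,\theta]$ form the interval
\[
I=\big[\min\{\theta,r_{[2]}\},\ \min\{\theta,r_{[1]}\}\big].
\]
The MRC therefore meets $K_t$ exactly when $t\in I$, and then it contains
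$z_t$. Hence $\sigma^{MRC}_\theta$ minimizes $F$ over $I$. By strict
convexity, it is the point of $I$ nearest to $\sigma_\theta$.
\end{proof}

Minima and maxima, and hence medians, of piecewise linear functions with
slope at most one are again such functions. So Lemma \ref{lem:mrc} and
Proposition \ref{prop:core} prove Proposition \ref{prop:mrc}.

\section{Conclusions and Future Work} \label{sec:conclusions}
The bound on the central buyer's MID rests on two features of the star.
Each other winner lies in a single package, so her discount depends on one
multiplier. The central buyer lies in every package, so her surcharge is the
sum of all the multipliers whenever she pays less than her bid.

If packages overlap away from the center, a discount depends on several
multipliers, and a rise in one can be offset by a fall in another. The
termwise estimate in Lemma \ref{lem:compare} is then unavailable. The
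conjecture of \cite{AH12} for general markets is not settled here, and a
proof along these lines would need a substitute for that estimate.

\begin{thebibliography}{99}

\bibitem{AH12}
V.~Abhishek and B.~Hajek, ``On the incentive to deviate in core selecting
combinatorial auctions,'' arXiv:1209.2131, 2012.

\bibitem{AusubelMilgrom06}
L.~M. Ausubel and P.~Milgrom, ``The lovely but lonely Vickrey auction,'' in
\emph{Combinatorial Auctions}, P.~Cramton, Y.~Shoham, and R.~Steinberg,
Eds. MIT Press, 2006.

\bibitem{Bertsekas99}
D.~P. Bertsekas, \emph{Nonlinear Programming}, 2nd~ed. Athena Scientific,
1999.

\bibitem{BosshardSeuken21}
V.~Bosshard and S.~Seuken, ``Shapley-based core-selecting payment rules,''
arXiv:2107.01048, 2021.

\bibitem{BosshardWangSeuken}
V.~Bosshard, Y.~Wang, and S.~Seuken, ``Non-decreasing payment rules for
combinatorial auctions,'' in \emph{Proc. IJCAI}, 2018; corrected version,
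arXiv:2206.03857.

\bibitem{DayCramton12}
R.~W. Day and P.~Cramton, ``Quadratic core-selecting payment rules for
combinatorial auctions,'' \emph{Operations Research}, vol.~60,
pp.~588--603, 2012.

\bibitem{DayMilgrom08}
R.~Day and P.~Milgrom, ``Core-selecting package auctions,''
\emph{International Journal of Game Theory}, vol.~36, pp.~393--407, 2008.

\bibitem{ErdilKlemperer10}
A.~Erdil and P.~Klemperer, ``A new payment rule for core-selecting package
auctions,'' \emph{Journal of the European Economic Association}, vol.~8,
pp.~537--547, 2010.

\bibitem{Fritsch22}
R.~Fritsch, Y.~Lee, A.~Meier, Y.~Wang, and R.~Wattenhofer, ``Understanding
the relationship between core constraints and core-selecting payment rules
in combinatorial auctions,'' arXiv:2204.11708, 2022.

\bibitem{GoereeLien16}
J.~K. Goeree and Y.~Lien, ``On the impossibility of core-selecting
auctions,'' \emph{Theoretical Economics}, vol.~11, no.~1, 2016.

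\bibitem{Robinson81}
S.~M. Robinson, ``Some continuity properties of polyhedral
multifunctions,'' \emph{Mathematical Programming Study}, vol.~14,
pp.~206--214, 1981.

\end{thebibliography}

\end{document}
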